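\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Social optimality in leader-follower mean field LQ control]{A Short Proof of Social Optimality in Leader-Follower Mean Field Linear Quadratic Control}
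\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the Stackelberg equilibrium theorem of Huang, Wang and Xie for a linear quadratic team with one leader and $N$ followers. The model has deterministic coefficients, additive noise, independent initial states and noises, nonnegative state weights and uniformly positive control weights. The proof rests on one exact decomposition of the social cost. It improves the followers' loss per agent from $O(1/\sqrt N)$ to $O(1/N)$, uniformly in the leader's decentralized control. It also shows that the leader's strategy is exactly optimal against the followers' response for every $N$, and it needs no solvability assumption. The theorem is proved after two signs are corrected in the consistency system of the arXiv version. An example shows that it is false with the signs as printed.
\end{abstract}

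\maketitle

\section*{Introduction}

Mean field methods replace the average state of a large population by a limiting process and build decentralized strategies from that limit \cite{HMC,LL}. For cooperating agents with linear dynamics and quadratic costs (LQ), this was carried out by Huang, Caines and Malham\'e \cite{HCM}. Huang and Nguyen \cite{HN} added a major player and allowed random coefficients. They used person-by-person optimality and obtained a loss of order $1/\sqrt N$, up to the error in the initial mean.

In a leader-follower problem, the leader commits to a control and the followers respond. LQ games of this kind were studied by Yong \cite{Y}, and their mean field versions by Moon and Ba\c{s}ar \cite{MB}. Cooperating followers are treated in \cite{CSW,WXZL}, and \cite{CSW} obtains exact equilibria among decentralized strategies. In these works the leader has a cost of its own, and its problem is constrained by a forward-backward stochastic differential equation (FBSDE).

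Another line of work on teams relies on orthogonal decompositions. Arabneydi and Mahajan \cite{AM1,AM2} separate the population average from the deviations around it. Baharloo, Arabneydi and Aghdam \cite{BAA} apply this to a discrete-time network with a leader. They obtain a loss $O(1/N)$ by comparing their strategy with the centralized optimal feedback. Afshari and Mahajan \cite{AfM} split states and controls by conditioning on the information of a major agent. In continuous time and without a leader, the rate $O(1/N)$ was proved by Huang and Yang \cite{HY}.

This paper concerns the model of Huang, Wang and Xie \cite{HWX}, in which the leader and the followers minimize the same social cost. They construct decentralized strategies from a consistency condition (CC) system of ten equations. Assuming that this system is uniquely solvable, their main theorem states that the strategies form a Stackelberg equilibrium up to $O(1/\sqrt N)$. Their argument uses two duality computations, a series of state estimates, and an intermediate leader control that depends on $N$.

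Under the standing assumptions (A1)--(A3) of \cite{HWX}, recalled in Section~\ref{s:form}, our contributions are as follows.
\begin{itemize}
\item The cost of every centralized control is written as a constant, plus the cost of a limiting problem, plus two nonnegative terms (Lemma~\ref{l:split}). Both equilibrium conditions follow from this identity and one variance bound. No variation of the $N$-player cost, no a priori bound on competing controls and no centralized optimum is needed.
\item The conclusion is stronger (Theorem~\ref{t:main}). The followers lose at most $K/N$ per agent, with one constant $K$ for all decentralized leader controls. Against their response the leader loses nothing.
\item A change of variables reduces the CC system to standard LQ optimality systems (Proposition~\ref{p:cc}). The solvability assumption of \cite{HWX} is therefore unnecessary.
\end{itemize}
These statements refer to the CC system with two sign slips corrected (Remark~\ref{r:sign}). With the printed signs the theorem is false (Section~\ref{s:ex}), and Theorem~\ref{t:main} covers every case in which it is true (Remark~\ref{r:only}). All references to \cite{HWX} are to the arXiv text of July 2020, which we have not compared with the journal version.

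The two splittings behind Lemma~\ref{l:split} are not new. The first comes from \cite{AM1,AM2,BAA} and the second is used in \cite{AfM}. The block form of the limiting dynamics appears in \cite{BAA,HN}. What we add is their combination into an identity that settles both levels of the hierarchy at once, and the reduction of the CC system.

Section~\ref{s:form} sets up the model. Sections~\ref{s:fol} and~\ref{s:lead} define the strategies of the followers and of the leader, and Section~\ref{s:cc} solves the CC system. The theorem is proved in Section~\ref{s:main}. Section~\ref{s:ex} contains the counterexample and Section~\ref{s:con} concludes. A standard LQ lemma is proved in the appendix.

\emph{Notation}: We write $\|x\|_M^2=x^TMx$, and $(a,b)$ for the column vector obtained by stacking $a$ and $b$. For a family $a_1,\dots,a_N$ we put
\[
a^{(N)}=\frac1N\sum_{i=1}^Na_i,\qquad \tilde a_i=a_i-a^{(N)}.
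\]
For a filtration $\mathbb H$, the space $L^2_{\mathbb H}$ consists of the $\mathbb H$-progressive processes $w$ with $\|w\|_{L^2}^2:=\E\int_0^T\|w\|^2dt<\infty$. Solutions of stochastic equations are adapted and square integrable. Constants $K$ depend only on $T$, the coefficients and the moment bound in (A2).

\section{Problem formulation}\label{s:form}

Let $W_0,\dots,W_N$ be $d$-dimensional standard Brownian motions. The leader (index $0$) and the followers (indices $1\le i\le N$) have states in $\mathbb R^n$ and controls in $\mathbb R^m$. On $[0,T]$ they obey
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+C_0x^{(N)})dt+D_0dW_0, & x_0(0)&=\xi_0,\\
dx_i&=(Ax_i+Bu_i+Cx^{(N)}+Fx_0)dt+DdW_i, & x_i(0)&=\xi_i.
\end{aligned}\right.
\end{equation}
With $u=(u_1,\dots,u_N)$, the individual costs are
\begin{align*}
\cJ_0(u_0;u)=\E\Big\{&\int_0^T\big(\|x_0-\Theta_0x^{(N)}-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2\big)dt
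+\|x_0(T)-\hat\Theta_0x^{(N)}(T)-\hat\eta_0\|_{G_0}^2\Big\},\\
\cJ_i(u_0;u)=\E\Big\{&\int_0^T\big(\|x_i-\Theta x^{(N)}-\Theta_1x_0-\eta\|_Q^2+\|u_i\|_R^2\big)dt\\
&+\|x_i(T)-\hat\Theta x^{(N)}(T)-\hat\Theta_1x_0(T)-\hat\eta\|_G^2\Big\}.
\end{align*}
For a fixed $\alpha>0$, the social cost and the cost per follower are
\[
\cJ_{soc}^{(N)}=\alpha N\cJ_0+\sum_{i=1}^N\cJ_i,\qquad \cJ^N=\frac1N\cJ_{soc}^{(N)}.
\]
The following assumptions are in force throughout.

\smallskip\noindent
(\textbf{A1}) All coefficients are deterministic and independent of $N$. The matrix-valued ones are bounded and measurable in time, the weights are symmetric, and $\eta_0,\eta\in L^2(0,T;\mathbb R^n)$.

\noindent
(\textbf{A2}) $\xi_0,\dots,\xi_N,W_0,\dots,W_N$ are independent, $\E\xi_i=\hat\xi$ for $i\ge1$, and $\E\|\xi_i\|^2$ is bounded uniformly in $i\ge0$ and $N$.

\noindent
(\textbf{A3}) $Q_0,Q,G_0,G\ge0$ and $R_0,R\ge\delta I$ for some $\delta>0$.

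\smallskip
We read the independence hypothesis of \cite{HWX} as mutual independence, which is how it is used in Appendix~A there. The $\xi_i$ need not have the same law.

For $0\le i\le N$, let $\mathbb G^i=(\cG^i_t)$ be the completed filtration generated by $\xi_0,W_0,\xi_i,W_i$. Let $\mathbb G=(\cG_t)$ be generated by all of these. The decentralized and centralized control sets are
\[
\cU_i=L^2_{\mathbb G^i},\qquad \cU=\cU_1\times\dots\times\cU_N,\qquad \cU_c=(L^2_{\mathbb G})^{N+1}.
\]
One seeks a response map $\cM:\cU_0\to\cU$ that nearly minimizes $\cJ^N(u_0;\cdot)$ for each $u_0$, and a leader control that nearly minimizes $\cJ^N(u_0;\cM(u_0))$.

\section{The control problem of the $N$ followers}\label{s:fol}

\subsection{The limiting problem}

We use the following classical fact about LQ control. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{l:lq}
Let $\mathbb H=(\mathcal H_t)$ be one of the filtrations $\mathbb G^i$, and let $W$ collect its Brownian motions. Let $\mathsf A,\mathsf B,\mathsf D,\mathsf Q,\mathsf R,\mathsf G$ be bounded and deterministic, with $\mathsf Q,\mathsf G\ge0$ and $\mathsf R$ uniformly positive definite. Let $f,g\in L^2_{\mathbb H}$, $\xi\in L^2(\mathcal H_0)$ and $\hat g\in L^2(\mathcal H_T)$. For $w\in L^2_{\mathbb H}$ set
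\begin{gather}
dX=(\mathsf AX+\mathsf Bw+f)dt+\mathsf DdW,\quad X(0)=\xi,\label{lq1}\\
J(w)=\E\Big\{\int_0^T\big(\langle\mathsf QX+2g,X\rangle+\|w\|_{\mathsf R}^2\big)dt+\langle\mathsf GX(T)+2\hat g,X(T)\rangle\Big\}.\notag
\end{gather}
Then the \emph{Hamiltonian system}, made of \eqref{lq1} with $w=\bar w:=-\mathsf R^{-1}\mathsf B^TY$ and
\begin{equation}\label{lq2}
dY=-(\mathsf A^TY+\mathsf QX+g)dt+ZdW,\quad Y(T)=\mathsf GX(T)+\hat g,
\end{equation}
has a unique solution. Moreover, $J(w)\ge J(\bar w)+\E\int_0^T\|w-\bar w\|_{\mathsf R}^2dt$ for all $w$.
\end{lemma}

Introduce the block matrices
\begin{gather*}
\bA=\begin{pmatrix}A_0&C_0\\F&A+C\end{pmatrix},\quad
\bH=\begin{pmatrix}I&-\Theta_0\\-\Theta_1&I-\Theta\end{pmatrix},\quad
\hat\bH=\begin{pmatrix}I&-\hat\Theta_0\\-\hat\Theta_1&I-\hat\Theta\end{pmatrix},\\
\bB=\diag(B_0,B),\quad \bQ=\diag(\alpha Q_0,Q),\quad \bR=\diag(\alpha R_0,R),\quad \bG=\diag(\alpha G_0,G).
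\end{gather*}
Put $h=(\eta_0,\eta)$, $\hat h=(\hat\eta_0,\hat\eta)$ and
\[
L(X,U)=\E\Big\{\int_0^T\big(\|\bH X-h\|_{\bQ}^2+\|U\|_{\bR}^2\big)dt+\|\hat\bH X(T)-\hat h\|_{\bG}^2\Big\}.
\]
Let $L_0\ge0$ be the same functional with $h=\hat h=0$. The \emph{limiting problem} has control $\bar U=(u_0,v)\in\cU_0\times\cU_0$, state $\bar X=(\bar x_0,\hat x)$ and cost $\hat\cJ$, where
\begin{equation}\label{limit}
d\bar X=(\bA\bar X+\bB\bar U)dt+(D_0dW_0,0),\quad \bar X(0)=(\xi_0,\hat\xi),\qquad \hat\cJ(u_0,v)=L(\bar X,\bar U).
\end{equation}

\subsection{Decentralized strategies of the followers}

We keep the labels of \cite{HWX} and write $(\Psi_1,\Psi_3)=\bH\bar X-h$ and $(\Psi_4,\Psi_6)=\hat\bH\bar X(T)-\hat h$. Let $S=BR^{-1}B^T$. For $u_0\in\cU_0$, the followers' CC system is
\begin{equation}\label{ccf}
\left\{\begin{aligned}
d\bar x_0&=(A_0\bar x_0+C_0\hat x+B_0u_0)dt+D_0dW_0,\quad \bar x_0(0)=\xi_0,\\
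d\hat x&=(F\bar x_0+(A+C)\hat x-Sk_2)dt,\quad \hat x(0)=\hat\xi,\\
dk_1&=-(A_0^Tk_1+F^Tk_2+\alpha Q_0\Psi_1-\Theta_1^TQ\Psi_3)dt+\beta_1dW_0,\\
dk_2&=-(C_0^Tk_1+(A+C)^Tk_2+(I-\Theta)^TQ\Psi_3-\alpha\Theta_0^TQ_0\Psi_1)dt+\beta_2dW_0,\\
k_1(T)&=\alpha G_0\Psi_4-\hat\Theta_1^TG\Psi_6,\quad k_2(T)=(I-\hat\Theta)^TG\Psi_6-\alpha\hat\Theta_0^TG_0\Psi_4.
\end{aligned}\right.
\end{equation}
The response of follower $i$ is $\cM_i(u_0)=-R^{-1}B^Tp_i$, where
\begin{equation}\label{indiv}
\left\{\begin{aligned}
d\bar x_i&=(A\bar x_i-Sp_i+C\hat x+F\bar x_0)dt+DdW_i,& \bar x_i(0)&=\xi_i,\\
dp_i&=-(A^Tp_i+Q\bar x_i+\chi_1)dt+\zeta_0dW_0+\zeta_idW_i,& p_i(T)&=G\bar x_i(T)+\chi_2,
\end{aligned}\right.
\end{equation}
and
\begin{align*}
\chi_1&=(I-\Theta)^TQ\Psi_3-Q\hat x-\alpha\Theta_0^TQ_0\Psi_1+C_0^Tk_1+C^Tk_2,\\
\chi_2&=(I-\hat\Theta)^TG\Psi_6-G\hat x(T)-\alpha\hat\Theta_0^TG_0\Psi_4.
\end{align*}
These are the definitions of \cite[Section 2]{HWX}.

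Under (A1) and (A3), the Riccati equation
\begin{equation}\label{ric}
\dot P+PA+A^TP-PSP+Q=0,\quad P(T)=G,
\end{equation}
has a unique absolutely continuous symmetric solution on $[0,T]$; see \cite[Chapter 6]{YZ}. Put $\Gamma=-R^{-1}B^TP$ and define $z_i$ by
\begin{equation}\label{z}
dz_i=(A+B\Gamma)z_idt+DdW_i,\quad z_i(0)=\xi_i-\hat\xi.
\end{equation}
The process $z_i$ has mean zero, is independent of $\cG^0_T$, and does not involve $u_0$.

\begin{proposition}\label{p:fol}
For each $u_0\in\cU_0$, the systems \eqref{ccf} and \eqref{indiv} are uniquely solvable. The control $v(u_0):=-R^{-1}B^Tk_2$ minimizes $\hat\cJ(u_0,\cdot)$ over $\cU_0$, and
\begin{equation}\label{resp}
\cM_i(u_0)=v(u_0)+\Gamma z_i.
\end{equation}
\end{proposition}

\begin{proof}
With $Y=(k_1,k_2)$, the backward part of \eqref{ccf} reads
\[
dY=-\big(\bA^TY+\bH^T\bQ(\bH\bar X-h)\big)dt+ZdW_0,\quad Y(T)=\hat\bH^T\bG(\hat\bH\bar X(T)-\hat h).
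\]
Hence \eqref{ccf} is the Hamiltonian system for minimizing $\hat\cJ(u_0,\cdot)$. Likewise, \eqref{indiv} is a Hamiltonian system with $g=\chi_1$ and $\hat g=\chi_2$. Lemma~\ref{l:lq} applies to both.

By the definition of $\chi_1$ and $\chi_2$, the drift of $k_2$ is $-(A^Tk_2+Q\hat x+\chi_1)$ and $k_2(T)=G\hat x(T)+\chi_2$. By \eqref{ric}, $d(Pz_i)=-(A^TP+Q)z_idt+PDdW_i$. Therefore $\bar x_i=\hat x+z_i$ and $p_i=k_2+Pz_i$ solve \eqref{indiv}, which gives \eqref{resp}.
\end{proof}

We write $V(u_0)=\hat\cJ(u_0,v(u_0))=\min_v\hat\cJ(u_0,v)$.

\section{The control problem of the leader}\label{s:lead}

Define the matrices $\Xi_j$ and $\Xi_j^G$ of \cite{HWX} by
\[
\bH^T\bQ\bH=\begin{pmatrix}\Xi_4&-\Xi_2^T\\-\Xi_2&\Xi_1\end{pmatrix},\qquad
\hat\bH^T\bG\hat\bH=\begin{pmatrix}\Xi_4^G&-(\Xi_2^G)^T\\-\Xi_2^G&\Xi_1^G\end{pmatrix}.
\]
The leader's strategy is
\begin{equation}\label{u0}
u_0^*=-(\alpha R_0)^{-1}B_0^Ty_0,
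\end{equation}
where $y_0$ comes from the \emph{full CC system}. This system consists of \eqref{ccf} with $u_0=u_0^*$, the pair
\begin{equation}\label{cc1}
\left\{\begin{aligned}
dq&=(Aq+Sy-Sk_2)dt, & q(0)&=0,\\
dy&=-(A^Ty-Qq+Q\Psi_3)dt+\beta dW_0, & y(T)&=G\Psi_6-Gq(T),
\end{aligned}\right.
\end{equation}
and the four equations
\begin{equation}\label{cc2}
\left\{\begin{aligned}
dl_1&=(A_0l_1+C_0l_2+C_0q)dt,\quad l_1(0)=0,\\
dl_2&=(Fl_1+(A+C)l_2-S\hat y+Cq)dt,\quad l_2(0)=0,\\
dy_0&=-\big(\alpha Q_0\Psi_1-\Theta_1^TQ\Psi_3+F^T(y-\hat y)+A_0^Ty_0-\Xi_4l_1+\Xi_2^T(l_2+q)\big)dt+\hat\beta_0dW_0,\\
d\hat y&=\big(-\alpha\Theta_0^TQ_0\Psi_1-\Theta^TQ\Psi_3+C^Ty-(A+C)^T\hat y+C_0^Ty_0\\
&\qquad+\Xi_2l_1-\Xi_1(l_2+q)+Qq\big)dt+\hat\beta dW_0,\\
y_0(T)&=\alpha G_0\Psi_4-\hat\Theta_1^TG\Psi_6-\Xi_4^Gl_1(T)+(\Xi_2^G)^T(l_2+q)(T),\\
\hat y(T)&=\alpha\hat\Theta_0^TG_0\Psi_4+\hat\Theta^TG\Psi_6-\Xi_2^Gl_1(T)+\Xi_1^G(l_2+q)(T)-Gq(T).
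\end{aligned}\right.
\end{equation}
The followers then use $u^*=\cM(u_0^*)$. Assumption (A4) of \cite{HWX} is the unique solvability of the full CC system, written there in block form.

\begin{remark}\label{r:sign}
In \cite[Section 3]{HWX}, the equations for $l_1$ and $l_2$ contain $-C_0q$ and $-Cq$ where \eqref{cc2} has $+C_0q$ and $+Cq$. This is a slip in the derivation. There the multiplier $q_i$ is paired with the drift of the variation $\delta p_i$, which contains $-C_0^T\delta k_1-C^T\delta k_2$. It thus contributes $-C_0q_i$ and $-Cq_i$ to the coefficients of $\delta k_1$ and $\delta k_2$, but these terms are then collected with plus signs. Setting the correct coefficients to zero gives \eqref{cc2}.

The only other difference is that $(\Xi_2^G)^Tl_1(T)$ is printed in place of $\Xi_2^Gl_1(T)$. This one is harmless; see Remark~\ref{r:a4}.
\end{remark}

\section{Well-posedness of the CC system}\label{s:cc}

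\begin{proposition}\label{p:cc}
The full CC system has a unique solution. It satisfies $l_1=0$ and $y_0=k_1$, and
\begin{equation}\label{gap}
V(u_0)\ge V(u_0^*)+\alpha\delta\|u_0-u_0^*\|_{L^2}^2\qquad\text{for all }u_0\in\cU_0.
\end{equation}
\end{proposition}

\begin{proof}
Replace the unknowns $l_1,l_2,y_0,\hat y$ by
\[
\Lambda=-(l_1,\;l_2+q),\qquad \Pi=(\Pi_1,\Pi_2)=(y_0-k_1,\;y-\hat y-k_2).
\]
When we form these combinations in \eqref{ccf}, \eqref{cc1} and \eqref{cc2}, all the terms $\Psi_j$ cancel. The drifts of $l_2+q$, $\Pi_1$ and $\Pi_2$ are, respectively,
\begin{gather*}
Fl_1+(A+C)(l_2+q)+S\Pi_2,\\
-\big(A_0^T\Pi_1+F^T\Pi_2-\Xi_4l_1+\Xi_2^T(l_2+q)\big),\\
-\big(C_0^T\Pi_1+(A+C)^T\Pi_2+\Xi_2l_1-\Xi_1(l_2+q)\big).
\end{gather*}
The terminal values combine in the same way. So, given \eqref{ccf} and \eqref{cc1}, the equations \eqref{cc2} are equivalent to
\[
\left\{\begin{aligned}
d\Lambda&=\big(\bA\Lambda-(0,S\Pi_2)\big)dt, &\Lambda(0)&=0,\\
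d\Pi&=-(\bA^T\Pi+\bH^T\bQ\bH\Lambda)dt+ZdW_0, &\Pi(T)&=\hat\bH^T\bG\hat\bH\Lambda(T).
\end{aligned}\right.
\]
This is a Hamiltonian system with zero data. By Lemma~\ref{l:lq}, its only solution is $\Lambda=\Pi=0$.

Since $y_0=k_1$, the system \eqref{ccf} with \eqref{u0} is now the Hamiltonian system for minimizing $\hat\cJ$ jointly in $(u_0,v)$. Lemma~\ref{l:lq} gives its unique solvability and \eqref{gap}. Finally, \eqref{cc1} is a Hamiltonian system for $(X,Y)=(-q,y)$, with $f=Sk_2$, $g=Q\Psi_3$ and $\hat g=G\Psi_6$. Hence it is uniquely solvable too.
\end{proof}

\begin{remark}\label{r:a4}
Because $l_1=0$, this solution also solves the system in which the printed transpose is kept, and under (A4) it is the only one. So under (A1)--(A4), the two signs are the only change that the theorem of \cite{HWX} needs.
\end{remark}

\section{Asymptotic social optimality}\label{s:main}

We first recall the equilibrium notion of \cite[Section 5]{HWX}.

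\begin{definition}\label{d:eq}
The pair $(u_0^*,\cM(u_0^*))$ is a \emph{Stackelberg equilibrium} if
\begin{enumerate}
\item[(a)] $\big|\cJ^N(u_0;\cM(u_0))-\inf_{u:(u_0,u)\in\cU_c}\cJ^N(u_0;u)\big|=O(1/\sqrt N)$ for each $u_0\in\cU_0$;
\item[(b)] $\big|\cJ^N(u_0^*;\cM(u_0^*))-\inf_{u_0}\cJ^N(u_0;\cM(u_0))\big|=O(1/\sqrt N)$.
\end{enumerate}
\end{definition}

In \cite{HWX} the infimum in (b) is written over centralized $u_0$, although $\cM$ is defined on $\cU_0$. We cover both readings: $u_0\in\cU_0$, and centralized $u_0$ with any admissible extension of $\cM$.

For $(u_0,u)\in\cU_c$, put $X=(x_0,x^{(N)})$ and $U=(u_0,u^{(N)})$. Let $\E^0=\E[\,\cdot\,|\,\cG^0_T]$. The next identity is the heart of the proof.

\begin{lemma}\label{l:split}
There is a constant $c_N$ with the following property. For every $(u_0,u)\in\cU_c$, we have $\E^0U\in\cU_0\times\cU_0$ and
\begin{equation}\label{key}
\cJ^N(u_0;u)=c_N+\hat\cJ(\E^0U)+L_0(X-\E^0X,\,U-\E^0U)+\frac1N\sum_{i=1}^N\E\int_0^T\|\tilde u_i-\Gamma\tilde x_i\|_R^2dt.
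\end{equation}
\end{lemma}

\begin{proof}
Apply the identity $\frac1N\sum_i\|a_i-b\|_M^2=\|a^{(N)}-b\|_M^2+\frac1N\sum_i\|\tilde a_i\|_M^2$ to the three terms of $\cJ_i$. This gives
\begin{equation}\label{first}
\cJ^N(u_0;u)=L(X,U)+\frac1N\sum_{i=1}^N\E\Big\{\int_0^T\big(\|\tilde x_i\|_Q^2+\|\tilde u_i\|_R^2\big)dt+\|\tilde x_i(T)\|_G^2\Big\}.
\end{equation}
The dynamics \eqref{state} separate in the same way:
\begin{align}
dX&=(\bA X+\bB U)dt+(D_0dW_0,\,DdW^{(N)}), & X(0)&=(\xi_0,\xi^{(N)}),\label{mean}\\
d\tilde x_i&=(A\tilde x_i+B\tilde u_i)dt+Dd\tilde W_i, & \tilde x_i(0)&=\tilde\xi_i.\label{dev}
\end{align}

By It\^o's formula and \eqref{ric}, the drift of $\tilde x_i^TP\tilde x_i$ is
\[
\|\tilde u_i-\Gamma\tilde x_i\|_R^2-\|\tilde x_i\|_Q^2-\|\tilde u_i\|_R^2+\Big(1-\frac1N\Big)\tr(D^TPD).
\]
So the second term of \eqref{first} equals the last term of \eqref{key} plus
\[
c_N=\frac1N\sum_{i=1}^N\E\|\tilde\xi_i\|_{P(0)}^2+\Big(1-\frac1N\Big)\int_0^T\tr(D^TPD)dt.
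\]

It remains to split $L(X,U)$. The followers' initial states and noises are independent of $\cG^0_T$. Hence $\E^0U(t)=\E[U(t)\,|\,\cG^0_t]$, and $\E^0U$ has a version in $\cU_0\times\cU_0$. Applying $\E^0$ to the integral form of \eqref{mean} removes the $W^{(N)}$ term and replaces $\xi^{(N)}$ by $\hat\xi$. Thus $\E^0X$ is the state \eqref{limit} driven by $\E^0U$, and $L(\E^0X,\E^0U)=\hat\cJ(\E^0U)$. Since $\E^0$ is an orthogonal projection and the coefficients are deterministic,
\[
L(X,U)=L(\E^0X,\E^0U)+L_0(X-\E^0X,\,U-\E^0U).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:resp}
There is a number $\rho_N\in[0,K/N]$ such that, for all $u_0\in\cU_0$,
\begin{equation}\label{value}
\cJ^N(u_0;\cM(u_0))=c_N+V(u_0)+\rho_N.
\end{equation}
\end{lemma}

\begin{proof}
Take $u=\cM(u_0)$ in \eqref{key}. By \eqref{resp}, $\tilde u_i=\Gamma\tilde z_i$. Then $\tilde z_i$ solves \eqref{dev}, so $\tilde x_i=\tilde z_i$ and the last term of \eqref{key} vanishes.

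Also by \eqref{resp}, $\E^0U=(u_0,v(u_0))$ and $U-\E^0U=(0,\Gamma z^{(N)})$. In particular $\hat\cJ(\E^0U)=V(u_0)$. Let $e=X-\E^0X$. From \eqref{mean}, \eqref{limit} and \eqref{z},
\[
\left\{\begin{aligned}
de&=\big(\bA e+(0,B\Gamma z^{(N)})\big)dt+(0,DdW^{(N)}), & e(0)&=(0,\xi^{(N)}-\hat\xi),\\
dz^{(N)}&=(A+B\Gamma)z^{(N)}dt+DdW^{(N)}, & z^{(N)}(0)&=\xi^{(N)}-\hat\xi.
\end{aligned}\right.
\]
This system does not involve $u_0$, so neither does $\rho_N:=L_0\big(e,(0,\Gamma z^{(N)})\big)$. It is linear, with bounded coefficients independent of $N$. Variation of constants, the It\^o isometry and (A2) give
\[
\sup_{t\le T}\E\big(\|e(t)\|^2+\|z^{(N)}(t)\|^2\big)\le K\Big(\E\|\xi^{(N)}-\hat\xi\|^2+\frac1N\Big)\le\frac KN.
\]
Hence $\rho_N\le K/N$.
\end{proof}

\begin{theorem}\label{t:main}
Assume \textup{(A1)--(A3)}. Let $\cM$ be given by \eqref{ccf}--\eqref{indiv}, let $u_0^*$ be given by \eqref{u0}--\eqref{cc2}, and put $u^*=\cM(u_0^*)$. Then, for every $N\ge1$ and every $u_0\in\cU_0$,
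\begin{gather}
0\le\cJ^N(u_0;\cM(u_0))-\inf_{u:(u_0,u)\in\cU_c}\cJ^N(u_0;u)\le\frac KN,\label{t1}\\
\cJ^N(u_0;\cM(u_0))-\cJ^N(u_0^*;u^*)\ge\alpha\delta\|u_0-u_0^*\|_{L^2}^2,\label{t2}\\
0\le\cJ^N(u_0^*;u^*)-\inf_{\cU_c}\cJ^N\le\frac KN.\label{t3}
\end{gather}
In particular, $(u_0^*,u^*)$ is a Stackelberg equilibrium.
\end{theorem}

\begin{proof}
The last two terms of \eqref{key} are nonnegative. So for every $(u_0,u)\in\cU_c$,
\[
\cJ^N(u_0;u)\ge c_N+V(\E^0u_0)\ge c_N+V(u_0^*),
\]
where the second step is \eqref{gap}. Compare this with \eqref{value}. For $u_0\in\cU_0$ we have $\E^0u_0=u_0$, and the first inequality gives \eqref{t1}. The second gives \eqref{t3}. By \eqref{value}, the left side of \eqref{t2} equals $V(u_0)-V(u_0^*)$, so \eqref{t2} is \eqref{gap}.

Condition (a) of Definition~\ref{d:eq} follows from \eqref{t1}. Over $\cU_0$, condition (b) holds with error zero by \eqref{t2}. Over centralized $u_0$, the infimum in (b) lies between $\inf_{\cU_c}\cJ^N$ and $\cJ^N(u_0^*;u^*)$, so \eqref{t3} applies.
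\end{proof}

\begin{remark}\label{r:only}
By \eqref{t2}, $u_0^*$ is the only control in $\cU_0$, independent of $N$, for which (b) can hold. So whenever the conclusion holds for the control obtained with the printed signs, that control equals $u_0^*$ and Theorem~\ref{t:main} applies to it. For instance, the signs play no role when $C_0=C=0$.
\end{remark}

\section{An example}\label{s:ex}

This section shows that the signs must be corrected; it is not used in the proof above. Take $n=m=d=1$ and
\[
T=\alpha=B_0=B=C_0=R_0=R=G_0=\xi_0=1,
\]
and let all other coefficients and initial states be zero. Then (A1)--(A3) hold and $c_N=\rho_N=0$. Also $\Xi_4^G=1$, and the other $\Xi$'s vanish.

Consider the full CC system with the printed signs. In any solution, $k_1$ and $y_0$ are martingales, and $y=0$, $k_2=(1-t)k_1$, $\hat y=-(1-t)y_0$. The forward equations are
\[
\frac{d\bar x_0}{dt}=\hat x-y_0,\qquad \frac{d\hat x}{dt}=\frac{dq}{dt}=-k_2,\qquad \frac{dl_2}{dt}=-\hat y,\qquad \frac{dl_1}{dt}=l_2-q.
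\]
The terminal conditions $k_1(1)=\bar x_0(1)$ and $y_0(1)=\bar x_0(1)-l_1(1)$ therefore read
\begin{equation}\label{ex}
k_1(1)=1-\int_0^1\big(y_0+(1-t)^2k_1\big)dt,\qquad
y_0(1)=k_1(1)-\int_0^1(1-t)^2(y_0+k_1)dt.
\end{equation}
Put $r=1-t$ and $s=r^3/3$. Equating the integrands with respect to $W_0$ in \eqref{ex} gives
\[
(1+s)\beta_1+r\hat\beta_0=0,\qquad -(1-s)\beta_1+(1+s)\hat\beta_0=0.
\]
The determinant $(1+s)^2+r(1-s)$ is positive, so $k_1$ and $y_0$ are constant. Now \eqref{ex} gives $k_1=6/11$ and $y_0=3/11$, and these values do define a solution. Thus the printed system satisfies (A4), and it yields the leader control $-3/11$.

For a constant control $u_0=-\lambda$,
\[
V(-\lambda)=\lambda^2+\min_v\E\Big\{\int_0^1v^2dt+\Big(1-\lambda+\int_0^1(1-t)v\,dt\Big)^2\Big\}=\lambda^2+\frac34(1-\lambda)^2.
\]
The corrected system yields $u_0^*=-3/7$. By \eqref{value}, for every $N$,
\[
\cJ^N\big(-\tfrac3{11};\cM(-\tfrac3{11})\big)-\cJ^N\big(-\tfrac37;\cM(-\tfrac37)\big)=\frac{57}{121}-\frac37=\frac{36}{847}>0.
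\]
So condition (b) fails with the printed signs.

\section{Conclusion}\label{s:con}

Under (A1)--(A3), the cost of the followers' response differs from the limiting value $V(u_0)$ by a number that does not depend on the leader's control. No centralized response improves on it by more than $K/N$. These two facts, both read off from \eqref{key}, give the equilibrium theorem for the corrected CC system. The argument relies on additive noise and on the followers having the same coefficients, and we make no claim beyond that setting.

\appendix
\section{Proof of Lemma \ref{l:lq}}\label{app}

For a control $w$, let $X^w$ solve \eqref{lq1}, and let $Y^w$ solve \eqref{lq2} with $X=X^w$. A linear backward equation with bounded coefficients and square integrable data has a unique solution \cite[Chapter 7]{YZ}. This rests on martingale representation, which remains valid when independent initial states are added to the filtration at time $0$.

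For another control $a$, the difference $\Delta=X^{w+a}-X^w$ solves $d\Delta=(\mathsf A\Delta+\mathsf Ba)dt$ with $\Delta(0)=0$. Expanding $J$ and applying It\^o's formula to $\langle Y^w,\Delta\rangle$, we get
\[
J(w+a)=J(w)+2\E\int_0^T\langle\mathsf Rw+\mathsf B^TY^w,a\rangle dt
+\E\Big\{\int_0^T\big(\|\Delta\|_{\mathsf Q}^2+\|a\|_{\mathsf R}^2\big)dt+\|\Delta(T)\|_{\mathsf G}^2\Big\}.
\]
The last term is at least $\E\int_0^T\|a\|_{\mathsf R}^2dt$. So $J$ is a continuous quadratic functional on the Hilbert space $L^2_{\mathbb H}$, and its quadratic part is coercive. By the Riesz representation theorem it has exactly one critical point $\bar w$. The display shows that $w$ is critical if and only if $\mathsf Rw+\mathsf B^TY^w=0$, that is, if and only if $(X^w,Y^w)$ solves the Hamiltonian system. The same display at $\bar w$ gives the stated inequality.\qed

\end{document}
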